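\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\RD}{\mathbb{R}^d}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\De}{\mathrm{d}}
\newcommand{\tR}{\tilde R}
\newcommand{\one}{\mathbf{1}}

\title[Monge solutions and dimension for measure-valued splines]{Measure-valued splines: Monge solutions and the dimension of optimal plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the least-acceleration interpolation of probability measures $\rho_0,\ldots,\rho_N$ on $\RD$ is deterministic in phase space as soon as $\rho_0,\ldots,\rho_{N-2}$ vanish on Lipschitz hypersurfaces, and that none of these conditions can be dropped. For absolutely continuous data, optimal plans are concentrated on a countably $2d$-rectifiable set. Their supports, however, can reach upper box dimension $d\lfloor (N+4)/3\rfloor$, even for smooth densities. On the line, this is the exact maximum over all data.
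\end{abstract}

\maketitle

\section{Introduction}

Suppose that a cloud of particles in $\RD$ is observed at times $0=t_0<t_1<\ldots<t_N=1$, and that only its distributions
\[
\rho_0,\rho_1,\ldots,\rho_N
\]
are recorded. Chen, Conforti and Georgiou \cite{CCG}, and independently Benamou, Gallou\"et and Vialard \cite{BGV}, proposed to reconstruct the motion by choosing the law on paths which fits these distributions with the least mean-squared acceleration. To use such a reconstruction for tracking particles, one needs to know how much information identifies a trajectory.

In classical optimal transport, with a regular source, the initial position is enough. For splines it is not, and mechanics suggests adding the initial velocity. The Monge theorem of \cite{CCG} confirms this, provided that the unknown solution has an absolutely continuous law in phase space at each of the times $t_0,\ldots,t_{N-1}$. Two questions are left open there. The first is whether assumptions on the data alone suffice. The second is whether the support of an optimal plan always has local dimension at most $2d$, as the authors expect and prove for $N=2$.

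We answer the first question positively, under conditions of which none is superfluous. The answer to the second has two parts. If sets of zero mass are discarded, the bound $2d$ holds for all absolutely continuous data, and each singular marginal adds at most its codimension. For the support itself, the bound holds when $N\le3$ and fails for every $N\geq5$, even with smooth densities. When $d=1$ we find the largest possible dimension: it is $\lfloor (N+4)/3\rfloor$, whatever the observation times. When $d\ge2$ our upper and lower bounds both grow linearly in $N$, but they coincide only for $N=2,3,5$.

\subsubsection*{Organization of the paper}
Section \ref{sec:form} recalls the problem. Section \ref{sec:struc} states the results and compares them with earlier work. The Monge property and the upper bounds are proved in Section \ref{sec:proofs}. Section \ref{sec:gauss} constructs Gaussian solutions of large dimension, and Section \ref{sec:ex} derives the remaining examples from that construction.

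\subsubsection*{Notation}
We fix $N\geq2$ and $\cT=\{t_0,\ldots,t_N\}$, and we set $\bbX=(\RD)^{N+1}$. The letter $C$ denotes constants which, unless otherwise stated, depend only on $d$ and on the times involved. The submatrix of $B$ with rows $U$ and columns $W$ is $B_{U,W}$. Scalar matrices act blockwise on vectors with entries in $\RD$.

We write $\cN(E,r)$ for the least number of sets of diameter at most $r$ which cover $E$. The upper box dimension of a bounded set $E$ is $\limsup_{r\to0}\log\cN(E,r)/\log(1/r)$. The packing dimension $\dim_PE$ is the infimum of the numbers $s$ such that $E$ is a countable union of bounded sets of upper box dimension at most $s$. It dominates the Hausdorff dimension $\dim_HE$. For a probability measure $\rho$ on $\RD$ we put
\[
\dim\rho=\inf\{\dim_HA:\ A\text{ Borel},\ \rho(A)>0\}.
\]
We call $\rho$ \emph{regular} if it vanishes on every Lipschitz hypersurface, that is, on every graph of a Lipschitz function over a hyperplane. For $d=1$ this means that $\rho$ has no atoms.

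\section{Problem formulation}\label{sec:form}

\subsection{Splines in $\RD$}
Given $x\in\bbX$, let $S(x)$ be the natural cubic spline with $S_{t_i}(x)=x_i$. It is of class $C^2$ and cubic between consecutive times, and its second derivative vanishes at $0$ and $1$. We extend it affinely outside $[0,1]$. By Holladay's theorem \cite{Hol}, it is the only minimizer of $\int_0^1|\ddot g|^2$ among the $H^2$ curves $g$ with $g(t_i)=x_i$. The minimum is a quadratic form
\[
\cC(x)=\int_0^1|\ddot S_t(x)|^2\,\De t=\sum_{i,j=0}^NR_{ij}\langle x_i,x_j\rangle ,
\]
where $R$ is symmetric, positive semidefinite and depends only on $\cT$. An integration by parts shows that $p_i=(Rx)_i$ is the jump of the third derivative of $S(x)$ at $t_i$. Hence
\begin{equation}\label{eq:rep}
S_s(x)=x_0+s\dot S_0(x)+\frac16\sum_{i}p_i(s-t_i)_+^3,\qquad
\ddot S_s(x)=\sum_ip_i(s-t_i)_+=\sum_ip_i(t_i-s)_+ .
\end{equation}
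The state of the spline at time $t$ is $e_t(x)=(S_t(x),\dot S_t(x))\in\R^{2d}$.

\subsection{Splines in $\cP_2(\RD)$}
Let $\rho_0,\ldots,\rho_N$ belong to $\cP_2(\RD)$, the set of probability measures with finite second moment. Denote by $X$ the canonical process on path space and by $V=\dot X$ its velocity. The interpolation problem is
\begin{equation}\label{eq:P}
\inf\Big\{\int\!\!\int_0^1|\ddot X_t|^2\,\De t\,\De P\ :\ P(H^2)=1,\ (X_{t_i})_\#P=\rho_i,\ i=0,\ldots,N\Big\}.
\end{equation}
By \cite[Theorem 3.1]{CCG} it has minimizers, and these are exactly the measures $S_\#\pi$, where $\pi$ minimizes
\begin{equation}\label{eq:MM}
\int_{\bbX}\cC\,\De\pi\qquad\text{among the couplings of }\rho_0,\ldots,\rho_N .
\end{equation}
We speak of \emph{optimal solutions} for \eqref{eq:P} and of \emph{optimal plans} for \eqref{eq:MM}. We do not assume uniqueness, and we denote by $\Gamma\subset\bbX$ the closure of the union of the supports of all optimal plans.

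\section{The structure of optimal solutions}\label{sec:struc}

\subsection{Monge solutions}
An optimal path need not be a function of $X_0$; see \cite[Proposition 7]{BGV} and \cite[Proposition 1]{Che}. According to \cite[Theorem 3.3]{CCG}, it is a function of $(X_0,V_0)$ if the laws of $(X_{t_i},V_{t_i})$, $0\le i\le N-1$, are absolutely continuous on $\R^{2d}$. This hypothesis already fails when all the $\rho_i$ are equal, since the particles are then at rest. The Monge theorems \cite[Proposition 8]{BGV} and \cite[Theorem 1.1]{BMQ} concern two prescribed laws in phase space, and they also require absolute continuity there.

Our result involves only the data, and it allows the state to be read at other times than $0$. For $t=0$ or $t\in[0,1]\setminus\cT$, set
\[
I_t=\{i\geq2:\ t_i<t\}\cup\{i\le N-2:\ t_i\geq t\}.
\]
Thus $I_0=\{0,\ldots,N-2\}$, while for $t_1<t<t_2$ the set $I_t$ equals $I:=\{2,\ldots,N-2\}$.

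\begin{theorem}\label{thm:monge}
Let $t=0$ or $t\in[0,1]\setminus\cT$, and assume that $\rho_i$ is regular for every $i\in I_t$. Then there is a Borel map $\Phi$ from $\R^{2d}$ to the space of natural splines such that, for every optimal solution $P$,
\[
X=\Phi(X_t,V_t)\qquad P\text{-almost surely}.
\]
If these $\rho_i$ are absolutely continuous, then $\Phi$ is Lipschitz on each of countably many Borel sets, whose union contains $(X_t,V_t)$ almost surely for every optimal $P$.
\end{theorem}

The case $t=0$ contains \cite[Theorem 3.3]{CCG}. Since one map serves for all optimal solutions, each of them is determined by the law of $(X_t,V_t)$. Taking $t_1<t<t_2$, we also see that all optimal plans are concentrated on one countably $2d$-rectifiable set whenever $\rho_2,\ldots,\rho_{N-2}$ are absolutely continuous.

The mechanism resembles the one in Brenier's generalized incompressible flows \cite{Bre}, where a smooth pressure determines each path from its initial position and velocity; see also \cite{MM}. Here the role of the force is played by the jumps $p_i$. The next statement shows that every assumption made for $t=0$ is needed.

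\begin{prop}\label{prop:sharp}
Let $0\le j\le N-2$. There are compactly supported data such that $\rho_j$ is uniform on $\{0\}\times[0,1]^{d-1}$, all other $\rho_i$ are absolutely continuous, the optimal solution is unique, and under it $X$ is not a function of $(X_0,V_0)$.
\end{prop}

\subsection{The dimension of optimal plans}
Trajectories may therefore branch where a marginal is singular. The following theorem measures how much branching is possible. Call a set $J\subset I$ \emph{sparse} if its elements differ pairwise by at least $3$ and $3|J|+2\le N$.

\begin{theorem}\label{thm:dim}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For arbitrary data, all optimal plans are concentrated on a Borel set $\Gamma'$ with
\begin{equation}\label{eq:dim}
\dim_P\Gamma'\le 2d+\sum_{i=2}^{N-2}(d-\dim\rho_i).
\end{equation}
\item Let $s_0,\ldots,s_N\in\{0,\ldots,d\}$ be such that $\{i:s_i<d\}$ is a sparse subset of $I$. Then there are Gaussian data with covariances of ranks $s_i$, and a Gaussian optimal plan whose covariance has rank $2d+\sum_i(d-s_i)$. In particular, equality holds in \eqref{eq:dim} for these data.
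\end{enumerate}
\end{theorem}

\subsection{The dimension of the support}
For $N=2$, \cite[Proposition 3.2]{CCG} places the support of an optimal plan locally in a Lipschitz submanifold of dimension $2d$. This is deduced from the signature bound of Pass \cite[Theorem 2.3]{Pass}. For general $N$ we have the following.

\begin{theorem}\label{thm:supp}
Put $\kappa=\lfloor (N+4)/3\rfloor$.
\begin{enumerate}[label=(\roman*)]
\item For arbitrary data, $\Gamma$ is contained in a single Lipschitz graph of dimension $d\lceil (N+1)/2\rceil$.
\item If $d=1$, then for arbitrary data every bounded subset of $\Gamma$ has upper box dimension at most $\kappa$.
\item For every $d$, there are Gaussian data, possibly degenerate, with an optimal plan whose support is a linear space of dimension $d\kappa$.
\item For every $d$, there are data with densities in $C_c^\infty(\RD)$ such that the support of every optimal plan has upper box dimension at least $d\kappa$ in each neighborhood of the origin.
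\end{enumerate}
\end{theorem}

Part (i) is the bound of Pass for the partition into even and odd indices; what we add is that the relevant block of $R$ has full rank. Part (ii) requires a different argument, an induction on scales. By (iv), the conclusion of \cite[Proposition 3.2]{CCG} is false for all $N\ge5$ and all $d$. We do not know whether the upper bound $d\kappa$ holds when $d\geq2$ and $N\notin\{2,3,5\}$.

\section{Proofs}\label{sec:proofs}

\subsection{Monotone sets}
For $U\subset\{0,\ldots,N\}$ and $h\in\bbX$, let
\[
q_U(h)=\sum_{i\in U,\ j\notin U}R_{ij}\langle h_i,h_j\rangle .
\]
We call $E\subset\bbX$ \emph{monotone} if $q_U(x-y)\le0$ for all $x,y\in E$ and all $U$. Subsets, translates and dilates of monotone sets are monotone.

Exchanging the coordinates in $U$ between $x$ and $y$ changes $\cC(x)+\cC(y)$ by $-2q_U(x-y)$. On the support of an optimal plan, such an exchange cannot lower the cost \cite[Lemma 2.2]{Pass}. Since the average of two optimal plans is optimal, it follows that $\Gamma$ is monotone.

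Put $m_i(x)=R_{ii}x_i-(Rx)_i$. If $h$ is a difference of two points of a monotone set, the choice $U=\{i\}$ gives
\begin{equation}\label{eq:minty}
\langle h_i,m_i(h)\rangle\geq0,\qquad\text{hence}\qquad |h_i|^2+|m_i(h)|^2\le|h_i+m_i(h)|^2 .
\end{equation}
So, on a monotone set, $(x_i,m_i(x))$ is a $1$-Lipschitz function of $\xi_i(x):=x_i+m_i(x)$. This is Minty's parametrization \cite{Min}.

The first step in the next proof is a second-order form of Mather's shortening argument, for which see \cite[Chapter 8]{Vil}; compare also \cite[Section 4.2]{BMQ}.

\begin{lemma}\label{lem:prop}
Let $t=0$ or $t\in[0,1]\setminus\cT$. List $I_t$ as $i_1,\ldots,i_n$ so that $|t_{i_l}-t|$ is nondecreasing. Suppose that $q_U(h)\le0$ for all $U$, and put $\sigma_l=|e_t(h)|+\sum_{a\le l}|m_{i_a}(h)|$. Then
\[
|h_{i_l}|\le C\sigma_{l-1}\quad(1\le l\le n),\qquad |h|\le C\sigma_n .
\]
\end{lemma}

\begin{proof}
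Let $g=S(h)$ and $p=Rh$. We first show that the polynomial piece of $g$ at $t$ has coefficients bounded by $C\sigma_0$. For $t=0$ we mean the affine piece on $(-\infty,0]$, and there is nothing to prove.

Let $t_k<t<t_{k+1}$, $U=\{0,\ldots,k\}$, $h^-=\one_Uh$ and $h^+=h-h^-$. Let $g^-=g\one_{(-\infty,t]}$ and $g^+=g-g^-$. If $g$ vanishes on $[t_k,t_{k+1}]$, then $g^\pm=S(h^\pm)$. In that case $(Rh^-)_j=0$ for $j>k$ and $(Rh^+)_i=0$ for $i\le k$, so $q_U(h+h')=q_U(h')$ for every $h'$. Thus $q_U$ defines a quadratic form on the space of restrictions of natural splines to $[t_k,t_{k+1}]$.

Suppose next that $e_t(h)=0$ and $q_U(h)\le0$. Then $g^\pm$ are $H^2$ curves interpolating $h^\pm$, and
\[
\int_0^1|\ddot g^-|^2+\int_0^1|\ddot g^+|^2=\cC(h)=\cC(h^-)+\cC(h^+)+2q_U(h)\le\cC(h^-)+\cC(h^+).
\]
By Holladay's theorem, $g^\pm=S(h^\pm)$. Both are then polynomials on $[t_k,t_{k+1}]$ which vanish on a subinterval, so $g=0$ there. We have shown that, on the closed cone $\{q_U\le0\}$ in the space of restrictions, $e_t$ vanishes only at the origin. Compactness of the unit sphere gives the desired bound.

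We now move away from $t$. If the piece on the near side of $t_{i_l}$ has coefficients bounded by $C\sigma_{l-1}$, then $|h_{i_l}|\le C\sigma_{l-1}$, and so $|p_{i_l}|\le C\sigma_l$. By \eqref{eq:rep}, the piece on the far side is bounded by $C\sigma_l$. This reaches all pieces in $[0,1]$, except possibly the first and the last. If the first is not reached, then the piece on $[t_1,t_2]$ is. There $\ddot g(s)=p_0(s-t_0)+p_1(s-t_1)$, which bounds $p_1$ and hence the first piece. The last piece is treated in the same way, using the last expression in \eqref{eq:rep}.
\end{proof}

\begin{lemma}\label{lem:count}
Let $E$ be monotone with diameter at most $1$, and let $0<r\le1$. Suppose that for every $i\in I$ and every $A\subset\RD$ of diameter at most $r$,
\[
\cN\big(\{m_i(x):x\in E,\ x_i\in A\},r\big)\le\nu_i .
\]
Then $\cN(E,r)\le Cr^{-2d}\prod_{i\in I}\nu_i$.
\end{lemma}

\begin{proof}
Fix $t\in(t_1,t_2)$, and split $E$ into at most $Cr^{-2d}$ parts on which $e_t$ oscillates by at most $r$. By Lemma \ref{lem:prop}, $x_{i_1}$ oscillates by at most $Cr$ on each part. So each part splits into at most $C\nu_{i_1}$ parts on which $m_{i_1}$ oscillates by at most $r$. Continue with $i_2,\ldots,i_n$. The final parts have diameter at most $Cr$, again by Lemma \ref{lem:prop}.
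\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monge}]
Let $G_i=\{(x_i,m_i(x)):x\in\Gamma\}$. By \eqref{eq:minty}, this is a monotone relation on $\RD$. Such a relation is single-valued outside countably many Lipschitz hypersurfaces; we recall the classical argument (see \cite{AA}). Given distinct $c,c'\in\mathbb Q^d$, consider the points $a$ above which $G_i$ has a value within $|c-c'|/4$ of $c$ and a value within $|c-c'|/4$ of $c'$. For two such points $a,b$, monotonicity gives $|\langle a-b,c-c'\rangle|\le\frac12|a-b||c-c'|$. They therefore lie on a Lipschitz graph over $(c-c')^\perp$.

Let $\Gamma'$ be the Borel set of those $x\in\Gamma$ for which $x_i$ avoids these hypersurfaces for all $i\in I_t$. It carries every optimal plan. For $x,y\in\Gamma'$ and $i\in I_t$, the equality $x_i=y_i$ implies $m_i(x)=m_i(y)$. If $e_t(x)=e_t(y)$, Lemma \ref{lem:prop} applied to $h=x-y$ gives successively $\sigma_0=\ldots=\sigma_n=0$, and then $x=y$. So $e_t$ is injective on $\Gamma'$. By the Lusin--Souslin theorem \cite[Section 15.A]{Kec}, it maps Borel subsets of $\Gamma'$ to Borel sets. We take $\Phi=S\circ(e_t|_{\Gamma'})^{-1}$ on $e_t(\Gamma')$ and $\Phi=0$ elsewhere.

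Assume now that $\rho_i$ is absolutely continuous for $i\in I_t$. By \eqref{eq:minty} and Kirszbraun's theorem, there are Lipschitz maps $f_i:\RD\to\RD$ with $x_i=f_i(\xi_i(x))$ on $\Gamma$. The set where $f_i$ has no invertible differential has a Lebesgue-null image, by Rademacher's theorem and the area formula. Its complement is covered by countably many Borel sets on which $f_i$ is bi-Lipschitz \cite[3.2.2]{Fed}. Hence, up to a set which no optimal plan charges, $\Gamma'$ is a countable union of Borel sets $E$ on which
\[
|m_i(x-y)|\le C_E|x_i-y_i|\qquad\text{for all }i\in I_t.
\]
Lemma \ref{lem:prop} then gives $|x-y|\le C'_E|e_t(x)-e_t(y)|$ on $E$, so $\Phi$ is Lipschitz on $e_t(E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(i)]
Fix real numbers $s_i<\dim\rho_i$, $i\in I$, and a compact set $E\subset\Gamma$ of diameter at most $1$. By \eqref{eq:minty}, the set $\{(x_i,m_i(x)):x\in E\}$ meets at most $C2^{nd}$ products $Q\times Q'$ of dyadic cubes of side $2^{-n}$. Call $Q$ \emph{heavy for $i$} if it occurs in more than $2^{n(d-s_i)}$ of these products.

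There are at most $C2^{ns_i}$ heavy cubes of side $2^{-n}$. The points lying in infinitely many heavy cubes therefore form a set of Hausdorff dimension at most $s_i$, which is empty if $s_i<0$. This set is $\rho_i$-null.

Let $E_l$ be the set of $x\in E$ such that, for every $i\in I$, the point $x_i$ lies in no cube of side at most $2^{-l}$ which is heavy for $i$. No optimal plan charges $E\setminus\bigcup_lE_l$. For $n\geq l$, Lemma \ref{lem:count} applies to $E_l$ with $r=2^{-n}$ and $\nu_i=C2^{n(d-s_i)}$. So $E_l$ has upper box dimension at most $2d+\sum_{i\in I}(d-s_i)$.

Covering $\Gamma$ by countably many sets $E$, we obtain a Borel set with at most this packing dimension which carries all optimal plans. It remains to intersect these sets along a sequence $s_i\uparrow\dim\rho_i$.
\end{proof}

\subsection{The cost matrix}
Put $\tR_{ij}=(-1)^{i+j}R_{ij}$. A minor with rows $U=\{i_1,\ldots,i_k\}$ and columns $W=\{j_1,\ldots,j_k\}$ is called \emph{interlaced} if $i_1<j_1<i_2<\ldots<i_k<j_k$. The next lemma uses the method of totally nonnegative matrices of Gantmacher and Krein \cite{GK}.

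\begin{lemma}\label{lem:R}
All interlaced minors of $\tR$ are positive. Moreover, for $0<j<N$, the block $(\tR_{ab})_{a<j<b}$ has rank one.
\end{lemma}

\begin{proof}
We may take $d=1$. Let $\tau_a=t_{a+1}-t_a$, and let $\phi_1,\ldots,\phi_{N-1}$ be the piecewise affine hat functions at the interior times. Their Gram matrix $A$ is positive definite and tridiagonal, with $A_{a,a+1}>0$. The function $\ddot S(x)$ lies in their span, and
\[
\int_0^1\ddot S(x)\,\phi_a=\frac{x_{a+1}-x_a}{\tau_a}-\frac{x_a-x_{a-1}}{\tau_{a-1}}=:(Qx)_a .
\]
Hence $R=Q^\top A^{-1}Q$. Changing signs gives $\tR=(Q_1Q_2)^\top\tilde A^{-1}Q_1Q_2$, where $\tilde A_{ab}=(-1)^{a+b}A_{ab}$ and
\[
(Q_2y)_b=\frac{y_b+y_{b+1}}{\tau_b}\quad(0\le b\le N-1),\qquad (Q_1z)_a=z_{a-1}+z_a\quad(1\le a\le N-1).
\]
The Cholesky factor of $\tilde A$ is lower bidiagonal, with positive diagonal and negative subdiagonal. Its inverse $F$ is thus obtained from the lower triangular matrix of ones by multiplying rows and columns by positive numbers, and all minors of $F$ are nonnegative. A minor of the bidiagonal matrix $Q_1$ or $Q_2$ is the product of the diagonal entries of the corresponding submatrix, so it is nonnegative too.

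Now $\tR=(FQ_1Q_2)^\top FQ_1Q_2$, and the Cauchy--Binet formula writes an interlaced minor $\det\tR_{U,W}$ as a sum of nonnegative terms. Put $i_l'=\max(i_l,1)$ and $j_l'=\min(j_l,N-1)$, and let $U',W'$ be the sets of these indices. Then $i_1'\le j_1'<i_2'\le j_2'<\ldots$, so $F_{W',U'}$ and $F_{W',W'}$ are triangular with positive diagonal. With $W''=\{j_1-1,\ldots,j_k-1\}$, the term
\[
\det F_{W',U'}\det(Q_1)_{U',U}\det(Q_2)_{U,U}\cdot\det F_{W',W'}\det(Q_1)_{W',W''}\det(Q_2)_{W'',W}
\]
is positive. This proves the first claim.

If $x_0=\ldots=x_j=0$, then evaluating \eqref{eq:rep} at $t_1,\ldots,t_j$ determines $p_0,\ldots,p_{j-1}$ as fixed multiples of $\dot S_0(x)$. So the block in question has rank at most one. It is nonzero by the first claim.
\end{proof}

\begin{lemma}\label{lem:half}
For every $J\subset I$ there is a surjective linear map $L_J:\bbX\to(\RD)^{\lceil (N+1-|J|)/2\rceil}$ such that, whenever $q_U(h)\le0$ for all $U$,
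\[
|h|\le C\Big(|L_Jh|+\sum_{j\in J}|h_j|\Big).
\]
\end{lemma}

\begin{proof}
List the indices outside $J$ in increasing order. If their number is odd, set the last one aside. Distribute the others alternately into sets $U$ and $W$. Let $L_Jh$ consist of $h_U-R_{U,U^c}h_{U^c}$ and of the coordinate set aside, if any. Since $\langle h_U,R_{U,U^c}h_{U^c}\rangle=q_U(h)\le0$, both $|h_U|$ and $|R_{U,U^c}h_{U^c}|$ are at most $|L_Jh|$. The matrix $R_{U,W}$ is invertible by Lemma \ref{lem:R}, which gives the bound for $h_W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:supp}(i)]
By Lemma \ref{lem:half}, $\Gamma$ is the graph of a Lipschitz map from a subset of $(\ker L_\emptyset)^\perp$ to $\ker L_\emptyset$. Extend this map by Kirszbraun's theorem.
\end{proof}

\subsection{Induction on scales}
The bound for $d=1$ comes from playing Lemma \ref{lem:count} against Lemma \ref{lem:half}. A coordinate which is nearly constant allows one more dimension in the first lemma, and removes half a dimension in the second. The argument below selects a set of coordinates for which both counts apply. It was suggested by Furstenberg's dimension conservation principle \cite{Fur}, but does not rely on it.

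\begin{proof}[Proof of Theorem \ref{thm:supp}(ii)]
For $J\subset I$ and $0<r<1$, let $\cN_J(r)$ be the supremum of $\cN(E,r)$ over the monotone sets $E\subset\R^{N+1}$ of diameter at most $1$ on which each $x_j$, $j\in J$, oscillates by at most $r$. Put
\[
\Delta_J=\limsup_{r\to0}\frac{\log\cN_J(r)}{\log(1/r)} .
\]
It suffices to show that $\Delta_\emptyset\le\kappa$. Lemma \ref{lem:half} gives
\begin{equation}\label{eq:first}
\Delta_J\le\lceil (N+1-|J|)/2\rceil .
\end{equation}

We claim that, for $0<r,\lambda<1$,
\begin{equation}\label{eq:rec}
\cN_J(\lambda r)\le C\,r^{-2-|J|}\lambda^{-2N-1}+C\,\cN_J(r)\sum_{i\in I\setminus J}\cN_{J\cup\{i\}}(\lambda).
\end{equation}
Let $E$ be admissible for $\cN_J(\lambda r)$. For $i\in I\setminus J$ and $l\in\mathbb Z$, consider the slice
\[
E_{i,l}=\{x\in E:\ lr\le\xi_i(x)<(l+1)r\},
\]
and let $H_{i,l}$ be the convex hull of $\{x_i:x\in E_{i,l}\}$. By \eqref{eq:minty}, both $x_i$ and $m_i$ are nondecreasing $1$-Lipschitz functions of $\xi_i$ on $E$. So, for fixed $i$, the intervals $H_{i,l}$ have disjoint interiors and length at most $r$, and $m_i$ oscillates by at most $r$ on $E_{i,l}$. Call the slice \emph{thin} if $H_{i,l}$ has length at most $\lambda r$. Let $E'$ be the set of points of $E$ which lie in no thin slice.

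For fixed $i$, a set of diameter $r$ meets at most $3/\lambda$ intervals $H_{i,l}$ of length greater than $\lambda r$. Lemma \ref{lem:count} thus applies to $E'$ with $\nu_i=3/\lambda$ for $i\in I\setminus J$, and with the trivial bound $\nu_j=C/r$ for $j\in J$. Therefore
\[
\cN(E',\lambda r)\le C\lambda^{-N-1}\cN(E',r)\le Cr^{-2-|J|}\lambda^{-2N-1}.
\]
To treat $E\setminus E'$, cover $E$ by $\cN_J(r)$ sets of diameter at most $r$. Each of them meets at most $C$ slices. Its intersection with a thin slice $E_{i,l}$, dilated by $1/r$, is admissible for $\cN_{J\cup\{i\}}(\lambda)$. This proves \eqref{eq:rec}.

Choose $J$ maximal for inclusion among the subsets of $I$ with $\Delta_J\geq\Delta_\emptyset$. Taking $r=\lambda^n$ in \eqref{eq:rec} and letting $\lambda\to0$, we find
\[
(n+1)\Delta_J\le\max\Big\{n(2+|J|)+2N+1,\ \ n\Delta_J+\max_{i\in I\setminus J}\Delta_{J\cup\{i\}}\Big\}.
\]
The second entry is absent if $J=I$. Otherwise it is smaller than $(n+1)\Delta_J$, by maximality. So the first entry bounds $(n+1)\Delta_J$ for every $n$, and $\Delta_J\le2+|J|$.

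Together with \eqref{eq:first}, this shows that $\Delta_\emptyset$ is at most the integer
\[
\mu=\min\{2+|J|,\ \lceil (N+1-|J|)/2\rceil\}.
\]
Finally $3\mu\le(2+|J|)+(N+2-|J|)=N+4$, so $\mu\le\kappa$.
\end{proof}

\section{The Gaussian case}\label{sec:gauss}

For Gaussian data, \eqref{eq:MM} reduces to a semidefinite program \cite[Section 7]{CCG}. We work on the dual side and look for quadratic potentials with a large contact set. Quadratic potentials, and also Dirac marginals, were used by Pass and Vargas-Jim\'enez \cite{PV} to produce high-dimensional plans for cyclic costs.

Let $J\subset\{0,\ldots,N\}$ and $H_J=\{x\in\R^{N+1}:x_j=0\text{ for }j\in J\}$. We call $K\subset H_J$ a \emph{$J$-kernel} if there is a diagonal matrix $D$ such that $x^\top(R-D)x\geq0$ on $H_J$, with equality exactly on $K$. Then $K$ is a linear space, and
\begin{equation}\label{eq:EL}
(Rx)_i=D_{ii}x_i\qquad(x\in K,\ i\notin J).
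\end{equation}
Identify $\bbX$ with $(\R^{N+1})^d$, and let $K^a$ be a $J^a$-kernel for $a=1,\ldots,d$. Then the following holds.
\begin{itemize}
\item[$(*)$] Any probability measure on $K^1\times\ldots\times K^d$ with finite second moment is optimal for its marginals, and all optimal plans for these marginals are concentrated on $K^1\times\ldots\times K^d$.
\end{itemize}
Indeed, all couplings of these marginals live on $\prod_aH_{J^a}$ and give the same integral to the diagonal forms.

To build kernels, we use the variables $y_i=(-1)^ix_i$ and split the complement of $J$ into two sets $T$ and $O$. We take $D_{ii}=-M$ for $i\in O$, with $M$ large. Minimizing over $y_O$ gives
\begin{equation}\label{eq:yO}
y_O=-(\tR_{O,O}+M\,\mathrm{Id})^{-1}\tR_{O,T}\,y_T ,
\end{equation}
and leaves the form with matrix $B^M-D_{T,T}$, where
\[
B^M=\tR_{T,T}-\tR_{T,O}(\tR_{O,O}+M\,\mathrm{Id})^{-1}\tR_{O,T}\ \longrightarrow\ \tR_{T,T}\qquad(M\to\infty).
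\]
Thus, if a change of diagonal makes $B^M$ positive semidefinite, its null space extends by \eqref{eq:yO} to a $J$-kernel of the same dimension.

\begin{lemma}\label{lem:compl}
Let $B$ be a symmetric matrix of order $2k+3$ whose interlaced minors are positive. Divide the indices into $k+1$ groups of consecutive indices, one of size three and the others of size two. Assume that, at each boundary between groups, the block formed by the earlier rows and the later columns has rank at most one.

Then the diagonal of $B$ can be changed so that $B$ becomes positive semidefinite, with a null space $K$ of dimension $k+2$. Moreover, $\one_UK\not\subset K$ for every nonempty proper set $U$ of indices.
\end{lemma}

\begin{proof}
Call $U$ invariant if $\one_UK\subset K$; its complement is then invariant too. The off-diagonal entries of $B$ are positive, so $K$ contains no coordinate vector. Hence $\{i\}$ is not invariant unless $y_i$ vanishes on $K$.

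If $k=0$, there is a positive vector $w$ with $B_{ab}=w_aw_b$ for $a\ne b$. We choose the diagonal so that $B=ww^\top$, and both claims follow.

Let $k\geq1$. Reversing the order if necessary, we may assume that the first group is $\{1,2\}$. Then $B_{2b}=cB_{1b}$ for all $b\geq3$, with some $c>0$. Set $B_{11}=B_{12}/c$ and $B_{22}=cB_{12}$, so that the second row is $c$ times the first. With $y'=(y_3,\ldots,y_{2k+3})$, we have
\[
y^\top By=\frac{(By)_1^2}{B_{11}}+y'^\top B'y',\qquad B'_{ab}=B_{ab}-\frac{B_{a1}B_{1b}}{B_{11}}=B_{ab}-\frac{B_{a2}B_{1b}}{B_{12}} .
\]
The interlaced minors of $B'$ are positive, because $B_{12}\det B'_{U,W}=\det B_{\{1\}\cup U,\{2\}\cup W}$. The rank condition passes to $B'$, since we have only subtracted multiples of the first row. By induction, we can change the remaining diagonal entries so that $B'$ is positive semidefinite with a null space $K'$ of dimension $k+1$. Then
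\[
K=\{y:\ (By)_1=0,\ y'\in K'\}
\]
has dimension $k+2$ and projects onto $K'$.

Suppose that $U$ is invariant, nonempty and proper. By induction, after passing to the complement if necessary, $U\subset\{1,2\}$. Since $(c,-1,0,\ldots,0)\in K$, the set $U$ is not a singleton. So $U=\{1,2\}$, and $(0,0,y')\in K$ for all $y'\in K'$. The last $2k+1$ columns of $B$ then have rank at most $k$. This contradicts the positivity of the minor with rows $2,4,\ldots,2k+2$ and columns $3,5,\ldots,2k+3$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For every sparse $J$ there is a $J$-kernel of dimension $|J|+2$ on which no coordinate $x_i$, $i\notin J$, vanishes identically.
\end{lemma}

\begin{proof}
Let $k=|J|$. The complement of $J$ consists of $k+1$ runs of consecutive integers. Each has at least two elements, and one has at least three. Form $T$ by choosing three indices in that run and two in each of the others.

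By Lemma \ref{lem:R}, the interlaced minors of $B^M$ are positive for large $M$. The rank condition across each $j\in J$ holds for $\tR$. It survives the elimination of an index $o\in O$, which acts on the block by row operations if $o<j$, and by column operations if $o>j$. Lemma \ref{lem:compl}, applied to $B^M$, thus yields a $J$-kernel $K$ of dimension $k+2$.

Suppose that $x_i=0$ on $K$ for some $i\notin J$. Let $\Lambda$ be an interval $[t_l,t_{l+1}]$ with endpoint $t_i$. By \eqref{eq:rep} and \eqref{eq:EL}, an element $x\in K$ is determined by $S(x)|_\Lambda$ and the $k$ jumps $(Rx)_j$, $j\in J$. The restrictions $S(x)|_\Lambda$ therefore form a space of dimension at least two. So there is $x\in K$ such that $g=S(x)$ satisfies $g(t_i)=\dot g(t_i)=0$ and $g|_\Lambda\neq0$.

Cut $g$ at $t_i$ into $g^-=g\one_{(-\infty,t_i]}$ and $g^+=g-g^-$. The functional $\int_0^1\ddot f^2-\sum_aD_{aa}f(t_a)^2$ is nonnegative on both, and the two values add up to zero. By Holladay's theorem, $g^\pm$ are natural splines whose values at $\cT$ form elements of $K$. Each vanishes on one side of $t_i$ and, by \eqref{eq:EL}, has no jump in its third derivative at $t_i$. So both vanish on $\Lambda$, a contradiction.
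\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:dim}(ii) and \ref{thm:supp}(iii)]
For $a=1,\ldots,d$, the set $J^a=\{i:s_i<a\}$ is sparse. Let $K^a$ be given by Lemma \ref{lem:kernel}. By $(*)$, the standard Gaussian measure on $K^1\times\ldots\times K^d$ is optimal. Its covariance has rank $\sum_a(|J^a|+2)=2d+\sum_i(d-s_i)$. Its $i$-th marginal has a diagonal covariance with exactly $s_i$ nonzero entries. This proves Theorem \ref{thm:dim}(ii).

For Theorem \ref{thm:supp}(iii), let $k=\kappa-2=\lfloor (N-2)/3\rfloor$. Take $s_i=0$ on the sparse set $\{3l-1:1\le l\le k\}$, and $s_i=d$ elsewhere.
\end{proof}

For instance, with $d=1$ and six equally spaced times, the construction gives the three-dimensional space
\[
x_2=0,\qquad 127x_0-762x_1-144x_3+36x_4-6x_5=0,\qquad \frac{x_3}{77}-\frac{x_4}{54}+\frac{x_5}{197}=0 .
\]

\section{Examples}\label{sec:ex}

\subsection{Branching at one singular marginal}

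\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We first take $d=1$ and use the construction of Section \ref{sec:gauss} with $J=\{j\}$. In each case we show that all optimal plans live on one set on which $x_N$ is injective, which implies uniqueness.

\smallskip\noindent\emph{The case $j\geq1$.} Let $T=\{0,N-1,N\}$. For large $M$, a change of diagonal turns $B^M$ into $ww^\top$ with $w$ positive. We obtain a two-dimensional kernel $K$ on which $x_0,x_{N-1},x_N$ are pairwise linearly independent. For the element with $y_0=1$ and $y_N=0$, and for $i\in O$, formula \eqref{eq:yO} gives
\[
-My_i\ \longrightarrow\ \tR_{0,i}-\frac{\tR_{0,N}\,\tR_{N-1,i}}{\tR_{N-1,N}}\qquad(M\to\infty).
\]
The limit is positive by Lemma \ref{lem:R}. So for large $M$ there is $\alpha\in K$ with $\alpha_0=1$ and $\alpha_i\ne0$ for all $i\neq j$.

Let $\beta\in K$ be nonzero with $\beta_0=0$. By \eqref{eq:rep} and \eqref{eq:EL},
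\[
\beta_i=t_i\dot S_0(\beta)-\frac M6\sum_{0<a<i}\beta_a(t_i-t_a)^3\qquad(i\le j).
\]
Thus $0=\beta_j=\dot S_0(\beta)f(M)$, where $f$ is a fixed polynomial with $f(0)=t_j\ne0$. For large $M$ we conclude that $e_0(\beta)=0$.

The numbers $c_i=\alpha_i/\beta_i$, $i=N-1,N$, are nonzero and distinct. Fix $L>2\max|c_i|$. Let $G$ be uniform on $[-1,1]$, and let $Z$ be independent of $G$ and uniform on $\{-L,L\}$. By $(*)$, the law of $\alpha G+\beta Z$ is optimal. Its marginals are as required. The initial state depends only on $G$, whereas the path determines $Z$.

Any optimal plan is the law of some $\alpha G'+\beta Z'$. Here $G'$ has the law of $G$, and $Z'+c_iG'$ has the law of $Z+c_iG$ for $i=N-1,N$. By the choice of $L$, the two variables $Z'+c_iG'$ have the same sign $\epsilon$. With $W=Z'-\epsilon L$, the variable $W+c_iG'$ has the law of $c_iG$. Therefore
\[
\bbE W^2+2c_i\,\bbE[WG']=0\qquad(i=N-1,N),
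\]
and $W=0$. The plan thus lives on $\{\alpha g\pm L\beta:|g|\le1\}$, where $x_N$ is injective.

\smallskip\noindent\emph{The case $j=0$.} Let $T=\{N-1,N\}$. Define a natural spline $S(\beta)$ recursively through \eqref{eq:rep}, by setting $e_0(\beta)=0$, $p_0=1$ and $p_i=-M\beta_i$ for $i\in O$. The last two jumps are fixed by $\sum_ip_i=\sum_it_ip_i=0$. Each $\beta_i$ with $i\ge1$ is a polynomial in $M$. It is positive at $M=0$, since then $\ddot S(\beta)>0$ on $(0,1)$. Hence $\beta_1,\ldots,\beta_N$ are nonzero for large $M$.

We have $|\beta_i|\le C|\beta|/M$ for $i\in O$. So any limit point $\bar\beta$ of $\beta/|\beta|$, as $M\to\infty$, satisfies $e_0(\bar\beta)=0$ and $\bar\beta_i=0$ for $i\le N-2$. By \eqref{eq:rep}, $\ddot S(\bar\beta)$ is a nonzero multiple of the hat function at $t_{N-1}$, whence $\bar\beta_{N-1}\bar\beta_N>0$.

For large $M$, the vector $y_T$ associated with $\beta$ therefore has entries of opposite signs, while $B^M_{N-1,N}>0$. A change of diagonal makes $B^M$ positive semidefinite with null space $\R y_T$. As $\beta$ satisfies \eqref{eq:yO}, the line $\R\beta$ is a $\{0\}$-kernel. We take the law of $\beta Z$, with $Z$ uniform on $[-1,1]$. The initial state is zero, and by $(*)$ all optimal plans live on $\R\beta$.

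\smallskip\noindent\emph{Higher dimensions.} Append $d-1$ components which are constant in time, uniform on $[0,1]^{d-1}$, and independent of the first. They cost nothing, so the plan is optimal. In any optimal solution the first component is optimal, and the others are of the form $a+tb$. The quadratic function $t\mapsto\bbE|a+tb|^2$ takes the same value at three times, so $b=0$. Once more all optimal plans live on one set on which $x_N$ is injective. The initial state is still independent of $Z$.
\end{proof}

\subsection{Smooth data with a large support}

\begin{proof}[Proof of Theorem \ref{thm:supp}(iv)]
Let $k=\kappa-2$ and $T=\{0,\ldots,3k+2\}\setminus\{3l-1:1\le l\le k\}$. Lemma \ref{lem:compl}, applied to $\tR_{T,T}$, gives a $T^c$-kernel $K$ of dimension $\kappa$ such that $\one_UK\not\subset K$ for $\emptyset\ne U\subsetneq T$. Let $\mathbb K=K^{\times d}\subset\bbX$, and let $\mathbb B$ be the unit ball of $\mathbb K$.

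\smallskip\noindent\emph{Step 1: one scale.} Fix $0<\delta<1$. Draw independent uniform points $z^1,\ldots,z^n$ in $\mathbb B$. For large $n$, they are $\delta$-dense in $\mathbb B$ with positive probability.

For a nonconstant map $a:T\to\{1,\ldots,n\}$, consider the point with coordinates $z_i^{a(i)}$ on $T$ and $0$ elsewhere. Let $l$ be a value of $a$ and $U=a^{-1}(l)$. Since $\one_UK\not\subset K$, once the other samples are fixed, this point lies in $\mathbb K$ only if $z^l$ lies in a proper affine subspace of $\mathbb K$. So, almost surely, no such point belongs to $\mathbb K$. In particular the $z_0^l$ are distinct.

Fix a sample with these properties, and let $\mu$ be its empirical measure. By $(*)$, every optimal plan for the marginals of $\mu$ lives on $\{z^1,\ldots,z^n\}$, and hence equals $\mu$.

Now convolve the marginals with a smooth mollifier of radius $\varepsilon<1$. The corresponding mollification of $\mu$ is a coupling whose cost tends to that of $\mu$. So, as $\varepsilon\to0$, every weak limit of optimal plans is optimal, and equals $\mu$. For small $\varepsilon$, the support of every optimal plan $\pi$ therefore comes within $2\delta$ of each point of $\mathbb B$. We have found smooth data, supported in the ball of radius $2$ of $\RD$, such that
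\begin{equation}\label{eq:onescale}
\cN(\operatorname{supp}\pi,\delta)\geq C^{-1}\delta^{-d\kappa}\qquad\text{for every optimal }\pi .
\end{equation}

\smallskip\noindent\emph{Step 2: all scales.} Fix a unit vector $v\in\RD$ and a large $L$. For $n\geq1$, put $\ell_n=L^{-2n}$ and $\delta_n=e^{-n^2}$. Take the data of Step 1 for $\delta_n$, and push them forward by $z\mapsto\ell_n(z+Lv)$. This gives measures $\rho_i^n$ in the closed ball $A_n$ of center $L\ell_nv$ and radius $2\ell_n$. The map multiplies the cost by $\ell_n^2$, and the balls are disjoint. Set $\rho_i=\sum_nw_n\rho_i^n$, where the weights $w_n>0$ have sum one and decrease fast enough for the densities to be in $C_c^\infty$.

We use Kantorovich duality on compact sets \cite{Kel}, in the form recalled in \cite[Theorem 2.1]{PV}. It gives continuous $\cC$-conjugate functions $u_0,\ldots,u_N$ on $A_n$ with $\sum_iu_i(x_i)\le\cC(x)$ on $A_n^{N+1}$, such that $\sum_i\int u_i\,\De\rho_i^n$ is the optimal cost. By conjugacy, each $u_i$ oscillates by at most $\max_{A_n^{N+1}}\cC\le C\ell_n^2$. After adding constants with zero sum, we have $|u_i|\le C\ell_n^2$ on $A_n$, with $C$ independent of $n$ and $L$. This defines $u_i$ on $\bigcup_nA_n$.

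Suppose that the coordinates of $x$ lie in $\bigcup_nA_n$, but not all in the same ball. Let $n$ be the least index which occurs, and let $U=\{i:x_i\in A_n\}$. Then $x=\ell_n(L\one_Uv+z)$ with $|z_i|\le2$. Since $N\geq2$, the vector $\one_U$ is not the restriction to $\cT$ of an affine function, so $\cC(\one_Uv)>0$. For $L$ large enough it follows that
\[
\cC(x)\geq\ell_n^2(L/C-C)^2>\sum_iu_i(x_i).
\]
Consequently, the optimal plans for $(\rho_i)$ are exactly the sums $\pi=\sum_nw_n\pi^n$, with $\pi^n$ optimal for $(\rho_i^n)$. By \eqref{eq:onescale},
\[
\cN\big(\operatorname{supp}\pi\cap A_n^{N+1},\ \ell_n\delta_n\big)\geq C^{-1}\delta_n^{-d\kappa}.
\]
The balls $A_n$ shrink to the origin and $\log\ell_n/\log\delta_n\to0$, which proves the claim.
\end{proof}

\end{document}
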